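# Averaged Projections in the Hybrid Extragradient Method for Pseudomonotone Equilibrium Problems and Fixed Point Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider an equilibrium problem and a nonexpansive fixed point problem that have a common solution in a real Hilbert space. The bifunction is pseudomonotone, Lipschitz-type continuous, and convex and lower semicontinuous in its second variable. We add to the hybrid extragradient method a step that averages the projections of points around the starting point $x^0$. Strong convergence to the nearest common solution $x^*$ is retained, and regularity of $x^*$ now speeds up the method. If $\sum_k k^{2\beta}\langle x^*-x^0,e_k\rangle^2<\infty$ in a given orthonormal basis and the tolerances are tuned to $\beta$, the residual of the convergent sequence is $O(N^{-\beta-1/2})$ after $N$ evaluations of the data. This order is optimal among deterministic methods. We also obtain faster rates on compact feasible sets of finite Gaussian width or small entropy. The bounds count evaluations of the data, not the work of averaging.

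**2020 Mathematics Subject Classification:** 65K15, 47J25, 90C33, 90C60

**Keywords and phrases:** Equilibrium problems, pseudomonotone, nonexpansive mapping, hybrid method, strong convergence, oracle complexity.

## 1. Introduction

Throughout, $H$ is a real Hilbert space and $C\subseteq H$ is nonempty, closed and convex. The equilibrium problem associated with $f:C\times C\to\mathbb R$ is
$$\text{find } x\in C \text{ with } f(x,y)\ge 0\quad\forall y\in C. \qquad EP(f,C)$$
For $f(x,y)=\langle F(x),y-x\rangle$ it is the variational inequality $VI(F,C)$. We write $\mathrm{Sol}(f,C)$ for its solution set. Given a nonexpansive mapping $T:C\to C$ and $x^0\in C$, we seek the point $x^*$ of
$$\Omega=\mathrm{Sol}(f,C)\cap \mathrm{Fix}(T)$$
nearest to $x^0$.

Building on Korpelevich's extragradient method [12], Anh [2] proposed the scheme
$$\begin{cases}
y^n=\operatorname{argmin}\{\lambda_nf(x^n,y)+\frac12\|y-x^n\|^2: y\in C\},\\
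t^n=\operatorname{argmin}\{\lambda_nf(y^n,t)+\frac12\|t-x^n\|^2: t\in C\},\\
z^n=\alpha_nx^n+(1-\alpha_n)T(t^n),\\
x^{n+1}=\mathrm{Pr}_{\{z\in C:\ \|z^n-z\|\le\|x^n-z\|,\ \langle x^n-z,x^0-x^n\rangle\ge0\}}(x^0).
\end{cases}$$
Theorem 3.1 of [2] states that $x^n\to x^*$ for pseudomonotone, Lipschitz-type bifunctions. It gives no rate. Its proof also passes to a weak limit in $f$, which calls for a continuity property that is not among the listed assumptions.

Later papers reduced the number of convex programs per iteration [10], removed monotonicity [6], and removed joint weak continuity [7] or demiclosedness [3]. As for speed, the standard dimension-free bound on the residual of a pseudomonotone variational inequality is $O(N^{-1/2})$ after $N$ evaluations [5]. The order $1/N$ is available for one nonexpansive mapping alone [14]. Ellipsoid methods [1, 11] converge geometrically, but their bounds deteriorate with the dimension.

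In function spaces, solutions often have regularity that these bounds do not use. If $x^*$ has smoothness $\beta$, an $N$-dimensional discretization approximates it to order $N^{-\beta}$. We show that the two gains $N^{-\beta}$ and $N^{-1/2}$ can be multiplied. Under the hypotheses listed in [2], and without weak continuity, we prove the following.

- With tolerances tuned to the smoothness $\beta\ge0$ of $x^*-x^0$ in a given orthonormal basis, one sequence converges strongly to $x^*$ and has residual $O(N^{-\beta-1/2})$. If $\beta$ is unknown, the best tested point still has a residual of this order (Theorem 3.2).
- The order is optimal among deterministic methods (Theorem 3.3). Methods that commute with rotations, including the scheme above, cannot beat $N^{-1/2}$ in the worst case, however smooth the solution is (Remark 3.1).
- No regularity of $x^*$ is needed when $C$ is small. The rate is $O(N^{-\beta-1/2})$ if $C$ has metric entropy $O(\rho^{-1/\beta})$ with $\beta>1/2$. It is $O(\sqrt{\log 2d}/N)$ on the simplex of $\mathbb R^d$ (Section 4).

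To our knowledge these rates are new, also for variational inequalities. They concern the residual, not the distance to $x^*$.

The main tool is Lemma 3.2, an analogue for averages of metric projections of Grünbaum's inequality [9] and its log-concave form [16]. Several other ideas are borrowed. Cutting at a centre of gravity goes back to Levin and Newman [13]. Gaussian-weighted centroids appear in [4], and volumes of enlarged sets serve as potentials in [15]. Estimates like (3.5) are familiar in Gaussian process prediction [20]. Our outer step is a shrinking projection [21], analysed by the Cauchy argument of [3]. The lower bound uses a resisting oracle [17] and a shift operator, as in [18].

## 2. Preliminaries

The projection $\mathrm{Pr}_K$ onto a nonempty closed convex set $K$ satisfies, for $x\in H$ and $z\in K$,
$$\langle x-\mathrm{Pr}_Kx,\,z-\mathrm{Pr}_Kx\rangle\le0,\qquad \|x-z\|^2\ge \operatorname{dist}(x,K)^2+\|z-\mathrm{Pr}_Kx\|^2. \tag{2.1}$$

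**Definition 2.1.** The bifunction $f$ is

1. *pseudomonotone* if $f(x,y)\ge0$ implies $f(y,x)\le0$ for all $x,y\in C$;
2. *Lipschitz-type continuous* with constants $c_1,c_2>0$ if
$$f(x,z)\le f(x,y)+f(y,z)+c_1\|x-y\|^2+c_2\|y-z\|^2\quad\forall x,y,z\in C.$$

Our standing assumptions are:

(i) $f$ is pseudomonotone;

(ii) $f$ is Lipschitz-type continuous;

(iii) each $f(x,\cdot)$ is convex and lower semicontinuous;

(iv) $T:C\to C$ is nonexpansive and $\Omega\neq\emptyset$.

The subdifferentiability assumed in [2] implies the lower semicontinuity in (iii). Conditions (i) and (ii) give $f(x,x)=0$. We fix
$$0<\lambda<\min\Big\{\frac1{2c_1},\frac1{2c_2}\Big\},\qquad \theta=\min\Big\{\frac12,\sqrt{1-2\lambda c_1}\Big\}.$$

To *test* a point $x\in C$ means to compute $T(x)$ and
$$\begin{aligned}
y(x)&=\operatorname{argmin}\{\lambda f(x,y)+\tfrac12\|y-x\|^2:y\in C\},\\
t(x)&=\operatorname{argmin}\{\lambda f(y(x),t)+\tfrac12\|t-x\|^2:t\in C\}.
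\end{aligned}$$
Thus a test uses the data as often as one iteration of [2]. It yields the *residual*
$$r(x)=\max\{\|x-y(x)\|,\ \|x-T(x)\|\},$$
which vanishes exactly on $\Omega$. It also yields the set $D(x)$ of all $z\in H$ such that
$$\|t(x)-z\|^2\le\|x-z\|^2-(1-2\lambda c_1)\|x-y(x)\|^2,\qquad \|T(x)-z\|\le\|x-z\|.$$
Both inequalities are affine in $z$.

**Definition 2.2.** Let $\sigma>0$, let $V\subseteq H$ be a finite-dimensional subspace, and let $q$ be a positive definite quadratic form on $V$. If $C$ is bounded, we also allow $q=0$. For a nonempty closed convex set $K\subseteq C$, put
$$h_K(v)=\exp\Big(-q(v)-\frac{\operatorname{dist}(x^0+v,K)^2}{2\sigma^2}\Big),\qquad Z(K)=\int_Vh_K(v)\,dv,$$
and put $Z(\emptyset)=0$. The *averaged projection* onto $K$ is
$$a(K)=\frac1{Z(K)}\int_V\mathrm{Pr}_K(x^0+v)\,h_K(v)\,dv .$$
For $p\in C$ we write $\Lambda(p)=\log\big(Z(C)/Z(\{p\})\big)$.

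The integrals converge because $h_K$ has Gaussian decay, and $a(K)\in K$ because $K$ is closed and convex. For $V=\{0\}$, integration means evaluation at $0$, so $a(K)=\mathrm{Pr}_K(x^0)$ is the usual hybrid step. In general $a(K)$ need not lie in $x^0+V$, which is what allows an accuracy beyond the discretization error of $V$.

**Algorithm 2.1.** *Initialization.* Take $x^0\in C$, and set $P_1=C$ and $n=1$.

*Step 1.* Test $w^n=\mathrm{Pr}_{P_n}(x^0)$ and set
$$\begin{aligned}
P_{n+1}&=\{z\in P_n\cap D(w^n): f(y(w^n),z)\le0\},\\
Q_n&=\{z\in C:\langle w^n-z,x^0-w^n\rangle\ge0\}.
\end{aligned}$$

*Step 2.* Choose a tolerance $\delta_n>0$, an integer $N_n\ge1$, and a pair $(V_n,q_n)$ as in Definition 2.2. Put $\sigma_n=\theta\delta_n/5$, and let $Z_n,a_n,\Lambda_n$ correspond to $(\sigma_n,V_n,q_n)$.

Set $K_0=Q_n$. For $j=0,\dots,N_n-1$, as long as $K_j\ne\emptyset$, test a point $u^j\in K_j$ with $\|u^j-a_n(K_j)\|\le\sigma_n$.

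- If $r(u^j)>\delta_n$, set $K_{j+1}=K_j\cap D(u^j)$.
- If $r(u^j)\le\delta_n$, *accept* $u^j$ and set $K_{j+1}=\{z\in K_j:\|z-x^0\|\le\|u^j-x^0\|-\delta_n\}$.

*Step 3.* Let $x^n$ be the last point accepted in Step 2, or $w^n$ if none was accepted. Replace $n$ by $n+1$ and return to Step 1.

Iteration $n$ makes at most $N_n+1$ tests. For $N_n=2^{n+3}$, the first $n$ iterations therefore make at most $3N_n$ tests in total.

The point $u^j$ can be taken to be a convex combination of finitely many projections onto $K_j$, and computing it requires no access to $f$ or $T$. As in the centre of gravity method, this work is not included in our counts.

We shall use the following known results.

**Lemma 2.1** (Prékopa [19]). *If $h:\mathbb R^m\times\mathbb R\to[0,\infty)$ is log-concave and each $h(\cdot,s)$ is integrable, then $s\mapsto\int h(v,s)\,dv$ is log-concave.*

For a nonempty bounded set $S\subseteq H$, let $\mathcal N(S,\rho)$ be the least number of closed balls of radius $\rho$ that cover $S$. Its Gaussian width is
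$$\omega(S)=\sup_V\,\mathbb E\sup_{z\in S}\langle\gamma_V,z\rangle,$$
where $V$ runs over the finite-dimensional subspaces and $\gamma_V$ is a standard Gaussian vector in $V$.

**Lemma 2.2.** (a) (Vitale [23]) *If $S$ lies in a finite-dimensional subspace $V$, then*
$$\mathbb E\exp\sup_{z\in S}\big(\langle\gamma_V,z\rangle-\tfrac12\|z\|^2\big)\le e^{\omega(S)}.$$
(b) (Dudley [8]) *There is an absolute constant $L_0$ such that $\omega(S)\le L_0\int_0^\infty\sqrt{\log\mathcal N(S,\rho)}\,d\rho$.*

## 3. Main results

We first show that a large residual gives a deep cut. We then show that a deep cut at the averaged projection reduces $Z$ by a fixed factor.

**Lemma 3.1.** *Assume* (i)–(iv). *For every $x\in C$ we have $\Omega\subseteq D(x)$, and $\|x-z\|\ge\theta r(x)$ for all $z\in D(x)$.*

*Proof.* The inclusion rests on the estimate of [2, Lemma 3.1], whose proof we recall. Write $y=y(x)$ and $t=t(x)$. The optimality conditions of the two programs are, for all $z\in C$,
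$$\lambda\big(f(x,z)-f(x,y)\big)\ge\langle x-y,z-y\rangle, \tag{3.1}$$
$$\lambda\big(f(y,z)-f(y,t)\big)\ge\langle x-t,z-t\rangle. \tag{3.2}$$
Let $p\in\Omega$, so that $f(y,p)\le0$ by (i). Add (3.1) with $z=t$ to (3.2) with $z=p$, and use (ii):
$$\begin{aligned}
2\lambda c_1\|x-y\|^2+2\lambda c_2\|y-t\|^2&\ge2\langle x-y,t-y\rangle+2\langle x-t,p-t\rangle\\
&=\|x-y\|^2+\|y-t\|^2+\|t-p\|^2-\|x-p\|^2 .
\end{aligned}$$
Since $2\lambda c_2<1$, the point $p$ satisfies the first inequality defining $D(x)$. It satisfies the second because $T$ is nonexpansive.

For $z\in D(x)$, the first inequality gives $\|x-z\|\ge\sqrt{1-2\lambda c_1}\,\|x-y\|$. The second gives $\|x-T(x)\|\le2\|x-z\|$. ∎

**Lemma 3.2.** *In the setting of Definition 2.2, let $K'\subseteq K$ be closed and convex, and suppose that $\|z-a(K)\|\ge4\sigma$ for all $z\in K'$. Then*
$$Z(K')\le(1-e^{-1}+e^{-2})\,Z(K)<e^{-1/4}Z(K).$$

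*Proof.* We may assume $K'\neq\emptyset$. Put $u=a(K)$, and let $g$ be the unit vector in the direction of $u-\mathrm{Pr}_{K'}u$. By (2.1),
$$\langle g,z-u\rangle\le-4\sigma\quad\forall z\in K'. \tag{3.3}$$
Let $\mu$ be the probability measure on $V$ with density $h_K/Z(K)$, and let $\mathbb E$ denote its expectation. Put
$$z(v)=\mathrm{Pr}_K(x^0+v),\qquad \xi(v)=\langle g,z(v)-u\rangle .$$
Then $\mathbb E\xi=0$. The law of $\xi$ need not be log-concave, so we compare its tail with a log-concave function. For $s\in\mathbb R$ set
$$K(s)=\{z\in K:\langle g,z-u\rangle\ge s\},\qquad G(s)=\frac{Z(K(s))}{Z(K)},\qquad \tau(s)=\mu(\xi\ge s).$$

The function $(v,s)\mapsto\operatorname{dist}(x^0+v,K(s))^2\in[0,\infty]$ is convex, since it is the infimum over $z$ of a jointly convex function of $(v,s,z)$. By Lemma 2.1, the function $-\log G:\mathbb R\to[0,\infty]$ is convex.

If $\xi(v)\ge s$, then $z(v)\in K(s)$, so $h_{K(s)}(v)=h_K(v)$. Hence $G\ge\tau$. As for every real random variable, $\mu(\tau(\xi)\le b)\le b$ for $b\in[0,1]$. Jensen's inequality now gives
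$$-\log G(0)\le\mathbb E[-\log G(\xi)]\le\mathbb E[-\log\tau(\xi)]=\int_0^\infty\mu\big(\tau(\xi)<e^{-s}\big)\,ds\le1 .$$

Let $\eta=\mu(\xi\ge-2\sigma)$. If $\xi(v)<-2\sigma$, every point of $K(0)$ is at distance at least $2\sigma$ from $z(v)$. Then $h_{K(0)}(v)\le e^{-2}h_K(v)$ by (2.1). Therefore
$$e^{-1}\le G(0)\le\eta+(1-\eta)e^{-2},$$
that is, $\eta(1-e^{-2})\ge e^{-1}-e^{-2}$.

If instead $\xi(v)\ge-2\sigma$, then by (3.3) every point of $K'$ is at distance at least $2\sigma$ from $z(v)$. In this case $h_{K'}(v)\le e^{-2}h_K(v)$. Since $h_{K'}\le h_K$ everywhere,
$$\frac{Z(K')}{Z(K)}\le1-\eta(1-e^{-2})\le1-e^{-1}+e^{-2}<0.77<e^{-1/4}.\qquad ∎$$

**Lemma 3.3.** *Assume* (i)–(iv). *Then Algorithm 2.1 is well defined, and $\Omega\subseteq P_n\subseteq Q_n$ for all $n$. If $p\in\Omega$ and $N_n\ge4\Lambda_n(p)$, then iteration $n$ accepts a point, and*
$$r(x^n)\le\delta_n,\qquad\|x^n-x^0\|\le\|p-x^0\|+\delta_n .$$

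*Proof.* The sets $P_n$ are closed and convex by (iii). They contain $\Omega$ by (i) and Lemma 3.1, and $P_n\subseteq Q_n$ by (2.1).

In both cases of Step 2, every point of $K_{j+1}$ is at distance at least $\theta\delta_n=5\sigma_n$ from $u^j$. It is therefore at distance at least $4\sigma_n$ from $a_n(K_j)$. By Lemma 3.2, either some $K_j$ is empty or
$$Z_n(K_{N_n})<e^{-N_n/4}Z_n(C)\le Z_n(\{p\}).$$
Since $Z_n$ is monotone under inclusion, in both cases $p$ does not belong to the last set constructed.

As $p\in K_0$, there is $j$ with $p\in K_j\setminus K_{j+1}$. We have $p\in D(u^j)$, so $u^j$ must have been accepted, and $\|p-x^0\|>\|u^j-x^0\|-\delta_n$. Points accepted later in this iteration are closer to $x^0$ than $u^j$, which proves the claim. ∎

**Theorem 3.1.** *Assume* (i)–(iv). *Then $\Omega$ has a unique point $x^*$ nearest to $x^0$, and Algorithm 2.1 has the following properties.*

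(a) *For every choice of the parameters in Step 2, $w^n\to x^*$ strongly.*

(b) *We have $r(x^n)\le\delta_n$ whenever*
$$N_n\ge4\Lambda_n(x^*). \tag{3.4}$$

(c) *If $\delta_n\to0$ and* (3.4) *holds for all large $n$, then $x^n$, $y(x^n)$, $t(x^n)$ and $T(x^n)$ converge strongly to $x^*$.*

*Condition* (3.4) *holds for all large $n$, with no further assumption, if $V_n=\{0\}$ and $N_n\delta_n^2\to\infty$.*

*Proof.* (a) The sets $P_n$ decrease and contain $\Omega$. Hence $\|w^n-x^0\|$ is nondecreasing and bounded. By (2.1),
$$\|w^l-w^n\|^2\le\|w^l-x^0\|^2-\|w^n-x^0\|^2\qquad(l\ge n).$$
So $w^n$ converges strongly to some $\bar w\in\bigcap_nP_n$.

Put $y^n=y(w^n)$. Since $\bar w\in D(w^n)$, Lemma 3.1 gives $r(w^n)\to0$. Thus $T(\bar w)=\bar w$ and $y^n\to\bar w$. Moreover $f(y^n,\bar w)\le0$, because $\bar w\in P_{n+1}$. For $z\in C$, (3.1) and two applications of (ii) give
$$\begin{aligned}
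\tfrac1\lambda\langle w^n-y^n,z-y^n\rangle&\le f(y^n,z)+c_1\|w^n-y^n\|^2+c_2\|y^n-z\|^2,\\
f(y^n,z)&\le f(\bar w,z)+c_1\|y^n-\bar w\|^2+c_2\|\bar w-z\|^2 .
\end{aligned}$$
Combining them and letting $n\to\infty$, we obtain
$$f(\bar w,z)+2c_2\|z-\bar w\|^2\ge0\quad\forall z\in C.$$
Replace $z$ by $\bar w+s(z-\bar w)$ with $0<s\le1$. Convexity and $f(\bar w,\bar w)=0$ yield $f(\bar w,z)+2c_2s\|z-\bar w\|^2\ge0$. Letting $s\to0$ shows that $\bar w\in\Omega$.

For $p\in\Omega\subseteq P_n$, passing to the limit in (2.1) gives
$$\|p-x^0\|^2\ge\|\bar w-x^0\|^2+\|p-\bar w\|^2 .$$
Hence $\bar w$ is the unique nearest point $x^*$.

(b) This is Lemma 3.3 with $p=x^*$.

(c) Since $x^n\in Q_n$, Lemma 3.3 and (a) give, for large $n$,
$$\|x^n-w^n\|^2\le\|x^n-x^0\|^2-\|w^n-x^0\|^2\le(\|x^*-x^0\|+\delta_n)^2-\|w^n-x^0\|^2\to0 .$$
Thus $x^n\to x^*$. The other three limits follow from $r(x^n)\to0$ and $\|t(x^n)-x^*\|\le\|x^n-x^*\|$.

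Finally, for $V_n=\{0\}$ we have $\Lambda_n(x^*)=\|x^*-x^0\|^2/(2\sigma_n^2)$, which proves the last assertion. ∎

Theorem 3.1 recovers the conclusion of [2] in every Hilbert space. We now choose $V_n$ and $q_n$ so that (3.4) admits much smaller tolerances.

Let $H$ have an orthonormal basis $(e_k)_{k\ge1}$. For $\beta\ge0$ put
$$\|z\|_\beta^2=\sum_{k\ge1}k^{2\beta}\langle z,e_k\rangle^2 .$$
For the Fourier basis of the $d$-dimensional torus, ordered by frequency, this is equivalent to the Sobolev norm of order $\beta d$. Given an integer $m_n\ge1$, the *Gaussian choice* in Step 2 is
$$N_n=8m_n,\qquad V_n=\operatorname{span}\{e_1,\dots,e_{m_n}\},\qquad q_n(v)=\sum_{k\le m_n}\frac{\langle v,e_k\rangle^2}{2\sigma_n^2\big(e^{\sqrt{m_n/k}}-1\big)} .$$
We also put
$$\kappa_\beta=\max\Big\{1,\ \sup_{s\ge1}s^\beta e^{-\sqrt s/2}\Big\},\qquad B_\beta=\frac{10\cdot8^\beta\kappa_\beta}{\theta}.$$

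**Theorem 3.2.** *Assume* (i)–(iv), *and run Algorithm 2.1 with the Gaussian choice.*

(a) *Suppose that $\|x^*-x^0\|_\beta<\infty$. Take $m_n=2^n$ and $\delta_n=MN_n^{-\beta-1/2}$ with any $M>0$. Then $x^n\to x^*$ strongly, $x^n$ is obtained after at most $3N_n$ tests in total, and*
$$r(x^n)\le M\,N_n^{-\beta-1/2}$$
*for all large $n$. The bound holds for every $n\ge1$ if $M\ge B_\beta\|x^*-x^0\|_\beta$.*

(b) *Alternatively, start from $m_1=\delta_1=1$. After each iteration, halve $\delta_n$ if a point was accepted, and double $m_n$ otherwise. Then for all $\beta\ge0$, $p\in\Omega$ and $\varepsilon\in(0,1]$, a point with residual at most $\varepsilon$ is found within*
$$O\Big(\log\frac2\varepsilon+\Big(\frac{\|p-x^0\|_\beta}{\varepsilon}\Big)^{2/(2\beta+1)}\Big)$$
*tests, where the implied constant depends only on $\beta$ and $\theta$.*

The rule in (b) needs no information on regularity. For that rule, strong convergence is asserted only for $w^n$.

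*Proof.* Fix $p\in\Omega$, put $p_k=\langle p-x^0,e_k\rangle$, and drop the index $n$. If $X$ is a centred normal variable with variance $\sigma^2(b-1)$, where $b>1$, then
$$\mathbb E\exp\Big(-\frac{(X-p_k)^2}{2\sigma^2}\Big)=b^{-1/2}\exp\Big(-\frac{p_k^2}{2\sigma^2b}\Big).$$
Apply this to each coordinate $k\le m$ with $b=e^{\sqrt{m/k}}$. Since $Z(C)\le\int_Ve^{-q}$, we obtain
$$\Lambda(p)\le\frac12\sum_{k\le m}\sqrt{\frac mk}+\frac{E_m^2}{2\sigma^2}\le m+\frac{E_m^2}{2\sigma^2}, \tag{3.5}$$
where
$$E_m^2=\sum_{k\le m}e^{-\sqrt{m/k}}\,p_k^2+\sum_{k>m}p_k^2 .$$
Because $N=8m$ and $\sigma=\theta\delta/5$, it follows that
$$\delta\ge\frac{10E_m}{\theta\sqrt N}\quad\Longrightarrow\quad N\ge4\Lambda(p). \tag{3.6}$$

Write $m^{2\beta}E_m^2=\sum_kb_{m,k}\,k^{2\beta}p_k^2$. Here $b_{m,k}=(m/k)^{2\beta}e^{-\sqrt{m/k}}$ for $k\le m$, and $b_{m,k}=(m/k)^{2\beta}$ for $k>m$. These coefficients are at most $\kappa_\beta^2$, and they tend to $0$ as $m\to\infty$ for each fixed $k$. If $\|p-x^0\|_\beta<\infty$, we conclude that
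$$\frac{10E_m}{\theta\sqrt N}\le B_\beta\|p-x^0\|_\beta\,N^{-\beta-1/2},\qquad \frac{E_m}{\sqrt N}=o(N^{-\beta-1/2}), \tag{3.7}$$
the second relation by dominated convergence. Taking $p=x^*$ in (3.6) and (3.7) and applying Theorem 3.1 proves (a).

For (b), we may assume $\|p-x^0\|_\beta<\infty$. Put
$$\nu(\delta)=8+\big(B_\beta\|p-x^0\|_\beta/\delta\big)^{2/(2\beta+1)}.$$
By (3.6), (3.7) and Lemma 3.3, every iteration with $N_n\ge\nu(\delta_n)$ accepts a point. So $N_n$ is doubled only when $N_n<\nu(\delta_n)$. Since $\nu(\delta_n)$ is nondecreasing in $n$, induction gives $N_n\le2\nu(\delta_n)$.

The iterations that share a tolerance $\delta$ use distinct powers of two as $N_n$. Together they make at most $2\sum N_n\le8\nu(\delta)$ tests, and the last of them accepts a point. Summing over $\delta=2^{-j}$ for $0\le j\le\lceil\log_2(1/\varepsilon)\rceil$ gives (b). ∎

For the lower bound we consider variational inequalities. A *deterministic method with $N$ queries* knows $C$, $x^0$ and $\lambda$. It chooses $N$ points of $C$ adaptively, receives the values of $F$ and $T$ at each of them, and returns a point of $C$. One test amounts to two queries.

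**Theorem 3.3.** *Let $0<\lambda<1$. Suppose that $C$ contains the ball $B=\{x\in W:\|x\|\le b\}$ of a subspace $W$ of dimension $2N+3$, where $b>0$. For every deterministic method with $N$ queries there are an affine, monotone, $1$-Lipschitz mapping $F$ and a nonexpansive mapping $T:C\to C$ such that $\Omega=\{p\}$ with $p\in W$ and $\|p\|=b/2$, and the returned point $x$ satisfies*
$$r(x)\ge\frac{\lambda b}{6\sqrt{N+2}} .$$

*Proof.* Put $\ell=N+2$ and $h=b/(2\sqrt\ell)$. Given orthonormal vectors $g_1,\dots,g_\ell\in W$, put $g_{\ell+1}=g_1$ and define
$$Ux=\sum_{j=1}^\ell\langle x,g_j\rangle g_{j+1},\qquad T(x)=\mathrm{Pr}_{B/2}(Ux),\qquad F(x)=(\langle x,g_1\rangle-h)g_1 .$$
The mappings $F$ and $T$ have the stated properties, and (i)–(iii) hold with $c_1=c_2=\frac12$. The point $p=h\sum_jg_j$ has norm $b/2$ and belongs to $\Omega$.

Conversely, let $z\in\Omega$. Then
$$0\le\langle F(z),p-z\rangle=-(\langle z,g_1\rangle-h)^2,$$
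so $\langle z,g_1\rangle=h$. Also $z=T(z)=sUz$ for some $s\in(0,1]$. Since $z\ne0$ and $\|Uz\|\le\|z\|$, we get $z=Uz$, and hence $z=p$.

We choose the vectors $g_j$ while the method runs. Let $g_1\in W$ be any unit vector. Denote the queries by $x_1,\dots,x_N$ and the returned point by $x=x_{N+1}$. Once $x_i$ is known, choose a unit vector $g_{i+1}\in W$ orthogonal to $g_1,\dots,g_i$ and $x_1,\dots,x_i$. This is possible because $2i<\dim W$. For $i\le N$, answer with $F(x_i)$ and
$$\mathrm{Pr}_{B/2}\Big(\sum_{j\le i}\langle x_i,g_j\rangle g_{j+1}\Big).$$
Since $x_i\perp g_j$ for all $j>i$, these answers agree with the final mappings.

We have $x\perp g_\ell$, so $x'=T(x)$ is orthogonal to $g_1$. Hence
$$x'-\lambda F(x')=x'+\lambda hg_1\in B\subseteq C,$$
and therefore $\|x'-y(x')\|=\lambda h$. The mapping $y(\cdot)=\mathrm{Pr}_C\circ(I-\lambda F)$ is nonexpansive. It follows that
$$\lambda h\le\|x-y(x)\|+2\|x-x'\|\le3r(x).\qquad ∎$$

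**Remark 3.1.** Let $C=H$ and $x^0=0$.

(a) Given $R>0$, take $W=\operatorname{span}\{e_1,\dots,e_{2N+3}\}$ and $b=2R(2N+3)^{-\beta}$. Then $\|x^*\|_\beta\le R$, while
$$r(x)\ge\tfrac13\lambda R\,(2N+3)^{-\beta-1/2}.$$
Thus Theorem 3.2 is worst-case optimal among deterministic methods, up to a factor depending only on $\beta$ and $\lambda$.

(b) Suppose that a method commutes with rotations: replacing $(F,T)$ by $(OFO^{-1},OTO^{-1})$, with $O$ orthogonal, replaces its output $x$ by $Ox$. The scheme of [2] has this property. Apply Theorem 3.3 with $b=2$, and rotate $p$ to $e_1$. The residual is still at least $\lambda/(3\sqrt{N+2})$, although now $\|x^*\|_\beta=1$ for every $\beta$. So for $\beta>0$, no such method attains the worst-case bound of Theorem 3.2.

## 4. Applications

We give two consequences of Theorem 3.1 in which the gain comes from the feasible set. Nothing beyond (i)–(iv) is assumed about $f$, $T$ or $x^*$.

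Let $C$ be compact. In Step 2 take $N_n=2^{n+3}$, $q_n=0$, and a finite-dimensional subspace $V_n$ with $\operatorname{dist}(z-x^0,V_n)\le\sigma_n$ for all $z\in C$. We call this the *flat choice*.

**Theorem 4.1.** *Assume* (i)–(iv), *let $C$ be compact, and let $M>0$. Run Algorithm 2.1 with the flat choice in either of the following cases.*

(a) *The set $C$ satisfies $\omega(C)\le M$, and $\delta_n=40M/(\theta N_n)$.*

(b) *For some $\beta>\frac12$, the set $C$ satisfies $\log\mathcal N(C,\rho)\le(M/\rho)^{1/\beta}$ for all $\rho>0$, and*
$$\delta_n=\frac{5L_\beta M}{\theta}\Big(\frac{N_n}{16}\Big)^{-\beta-1/2},\qquad\text{where } L_\beta=\frac{2\beta L_0}{2\beta-1}.$$

*Then $x^n\to x^*$ strongly. For every $n\ge1$, the point $x^n$ is obtained after at most $3N_n$ tests and satisfies $r(x^n)\le\delta_n$.*

*Proof.* By Theorem 3.1 it suffices to verify (3.4). Drop the index $n$, let $\Pi$ be the orthogonal projection onto $V$, and put $Z_0=(2\pi\sigma^2)^{\dim V/2}$. By the choice of $V$,
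$$Z(\{x^*\})=Z_0\exp\Big(-\frac{\operatorname{dist}(x^*-x^0,V)^2}{2\sigma^2}\Big)\ge e^{-1/2}Z_0 .$$

Let $S\subseteq C$ be nonempty, closed and convex, and put $S'=\sigma^{-1}\Pi(S-x^0)$. For $v\in V$ we have $\operatorname{dist}(x^0+\sigma v,S)\ge\sigma\operatorname{dist}(v,S')$. A change of variables and Lemma 2.2(a) give
$$Z(S)\le Z_0\,\mathbb E\exp\sup_{z\in S'}\big(\langle\gamma_V,z\rangle-\tfrac12\|z\|^2\big)\le Z_0\,e^{\omega(S)/\sigma}.$$
If $C$ is the union of such sets $S_1,\dots,S_J$, then $h_C\le\sum_ih_{S_i}$. Hence
$$\Lambda(x^*)\le\frac12+\log J+\frac1\sigma\max_i\omega(S_i). \tag{4.1}$$

In case (a), take $J=1$. Since $\sigma=8M/N$, (4.1) gives $\Lambda(x^*)\le\frac12+\frac N8\le\frac N4$.

In case (b), put $\rho=M(N/16)^{-\beta}$. Let the $S_i$ be the intersections of $C$ with the balls of a minimal cover of radius $\rho$. Then $\log J\le N/16$, and Lemma 2.2(b) gives
$$\omega(S_i)\le L_0\int_0^\rho(M/s)^{1/(2\beta)}\,ds=L_\beta\,\rho\sqrt{N/16}=\frac{\sigma N}{16}.$$
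Again (4.1) gives $\Lambda(x^*)\le\frac12+\frac N8\le\frac N4$. ∎

For example, the nondecreasing functions from $[0,1]$ to $[0,1]$ form a closed convex subset of $L^2[0,1]$ that satisfies (b) with $\beta=1$ [22, Theorem 2.7.5]. On this set the rate is $O(N^{-3/2})$.

The exponent in (b) is optimal for deterministic methods over the class of sets considered there. Indeed, let $C$ be a ball of dimension $m=2N+3$ and radius $b=M(\beta m)^{-\beta}/3$. For $\rho\ge b$ its entropy is zero, and for $\rho<b$,
$$\log\mathcal N(C,\rho)\le m\log(3b/\rho)\le\beta m(3b/\rho)^{1/\beta}=(M/\rho)^{1/\beta}.$$
Theorem 3.3 then gives a lower bound of order $MN^{-\beta-1/2}$.

We finish with variational inequalities on subsets of the $\ell^1$ ball, such as the simplex of mixed strategies.

**Theorem 4.2.** *Let $C$ be a nonempty closed convex subset of $\{x\in\mathbb R^d:\sum_i|x_i|\le1\}$. Let $F:C\to\mathbb R^d$ be pseudomonotone and $L$-Lipschitz, and let $T:C\to C$ be nonexpansive, both in the Euclidean norm. Suppose that $VI(F,C)$ has a solution in $\mathrm{Fix}(T)$, and let $0<\lambda<1/L$. Then the method of Theorem 4.1*(a) *with $M=\sqrt{2\log2d}$ converges to the common solution nearest to $x^0$, and*
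$$\max\big\{\|x^n-\mathrm{Pr}_C(x^n-\lambda F(x^n))\|,\ \|x^n-T(x^n)\|\big\}\le\frac{40\sqrt{2\log2d}}{\theta N_n}$$
*after at most $6N_n$ evaluations of $F$ and $3N_n$ evaluations of $T$.*

*Proof.* The bifunction $f(x,y)=\langle F(x),y-x\rangle$ satisfies (i)–(iii) with $c_1=c_2=L/2$, and $y(x)=\mathrm{Pr}_C(x-\lambda F(x))$. For a standard Gaussian vector $\gamma$ in $\mathbb R^d$ we have $\omega(C)\le\mathbb E\max_i|\gamma_i|\le\sqrt{2\log2d}$. Now apply Theorem 4.1(a). ∎

If $d\ge2N+3$, the $\ell^1$ ball contains a Euclidean ball of dimension $2N+3$ and radius $(2N+3)^{-1/2}$. By Theorem 3.3, the bound of Theorem 4.2 on the $\ell^1$ ball is then optimal among deterministic methods, up to a factor of order $\sqrt{\log 2d}$.
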